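# Constant Congestion Algorithms for the Integer Multicommodity Flow Problem on Directed Graphs of Treewidth Two or Bounded Pathwidth

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

On a directed cycle, a fractional multicommodity flow can be made integer with little extra capacity. This paper asks how far that property extends to other directed graphs with arbitrary source-sink pairs and integer demands. If the underlying graph has treewidth at most two, we find an integer flow whose load on each arc is at most 24 times the fractional load plus 6. If it has pathwidth $p$, the same holds with both constants replaced by $2^{O(p^2)}$. Both algorithms run in polynomial time, the second for fixed $p$. In contrast, planar directed graphs of treewidth three with $n$ nodes can require a factor of $\Omega(\log n/\log\log n)$, as much as general directed graphs. Hence a bound $w$ on the treewidth guarantees a constant factor exactly when $w\le2$, while every bound on the pathwidth does.

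Keywords: Multicommodity Integer Flows, Directed Graphs, Treewidth, Pathwidth, Congestion

## 1. Introduction

Let $D=(V,A)$ be a directed graph with $n$ nodes and a positive integer capacity $c(a)$ on each arc. Each commodity $i\in K$ has a source $s_i$, a sink $t_i$ and an integer demand $d(i)$. A *multicommodity flow* $\mathbf x$ assigns nonnegative weights of total $d(i)$ to the directed paths from $s_i$ to $t_i$, for every $i$. It is *integer* if all weights are integers. The *load* $g(\mathbf x,a)$ is the total weight on arc $a$, and $\mathbf x$ is *feasible* if no load exceeds the capacity. The integer multicommodity flow problem (IMFP) asks for a feasible integer flow. The *congestion* of $\mathbf x$ is the least $\lambda\ge1$ with $g(\mathbf x,a)\le\lambda c(a)$ for all $a$.

Since fractional flows can be found by linear programming, the basic question is how much capacity it costs to make them integer. We say that $D$ admits *$(\alpha,\beta)$-rounding* if, for all commodities and every flow $\mathbf x$, there is an integer flow $\mathbf y$ for the same demands with
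$$g(\mathbf y,a)\le\alpha\,g(\mathbf x,a)+\beta\qquad\text{for all }a\in A .$$
If $\mathbf x$ is feasible, then $\mathbf y$ has congestion at most $\alpha+\beta$.

On a bidirectional cycle, Wan and Yang [16] round any flow whose clockwise total is an integer, raising each load by less than one. Myung [12] used this to solve the IMFP on such cycles in polynomial time. He also showed that two familiar properties of undirected cycles are lost there: the cut condition is not sufficient, and half-integer solutions need not exist. On general directed graphs, randomized rounding turns a feasible flow into an integer flow of congestion $O(\log n/\log\log n)$ [13]. This bound is tight [9], and there is a matching hardness result [6].

Between these extremes, the known constant bounds mostly concern undirected graphs. Chekuri, Shepherd and Weibel [5] obtained them for series-parallel and $k$-outerplanar graphs. Alemán Espinosa *et al.* [1] treated unsplittable flows in series-parallel graphs. Both works use the undirected cut condition. For directed graphs, Majthoub Almoghrabi, Skutella and Warode [11] proved integrality and unsplittable rounding results for series-parallel digraphs. These are acyclic, with all arcs oriented from one terminal toward the other. Debgupta, Skutella and Warode [8] identified further topologies in which feasibility implies integer feasibility. Salmasi, Sidiropoulos and Sridhar [14] bounded the uniform flow-cut gap for directed graphs that are series-parallel or have bounded pathwidth. That gap compares cuts with *fractional* flows. To our knowledge, no constant rounding bound has been published for arbitrarily oriented graphs of either class.

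In this paper, treewidth and pathwidth refer to the underlying undirected graph. Arcs may be oriented arbitrarily, and opposite arcs are allowed. A cycle has treewidth two and pathwidth two, so both parameters give natural generalizations. Section 2 shows that constant rounding fails for planar graphs of treewidth three. Section 3 gives $(24,6)$-rounding for treewidth two, which includes all directed outerplanar graphs. Section 4 gives constant rounding for every fixed pathwidth, where the exact IMFP is already NP-complete for a constant width [3]. Section 5 derives algorithms for minimum congestion and for unsplittable flows.

## 2. Integer multicommodity flow problem on graphs of treewidth three

We begin with an example that limits what can be expected. It nests one demand inside each route of another, as in the lower bounds for general graphs [7, 9]. The width stays small because the routes are reached along backward arcs.

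**Theorem 1:** For every $r\ge2$ there is a planar directed graph with $n=2r^r$ nodes, treewidth at most three and pathwidth at most $2r+2$, with unit capacities and unit demands, such that a feasible fractional flow exists but every integer flow has congestion at least $r=\Omega(\log n/\log\log n)$.

**Proof.** We define graphs $G_0,\dots,G_r$, each with an entrance and an exit. The graph $G_0$ is a single *basic* arc from its entrance to its exit. To form $G_h$, take $r$ disjoint copies of $G_{h-1}$, with entrances $u_1,\dots,u_r$ and exits $v_1,\dots,v_r$. For $j<r$ add the forward arc $(v_j,u_{j+1})$ and the backward arcs $(u_{j+1},u_j)$ and $(v_{j+1},v_j)$. The entrance is $u_1$ and the exit is $v_r$. Keep the demands of the copies, and add a unit demand from $u_r$ to $v_1$. The instance is $G_r$.

Replacing each copy by an edge $u_jv_j$ gives the square of the path $u_1,v_1,\dots,u_r,v_r$, which is outerplanar. With the edge $u_1v_r$ added, it is planar and has treewidth at most three. Gluing graphs along an edge preserves both properties, so $G_r$ has them.

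By induction, $G_h$ has a path decomposition with bags of size at most $2h+3$, all containing the entrance and exit. To see this, take the triples of consecutive nodes of the above path. Insert the decomposition of copy $j$ where the sweep holds $\{u_j,v_j\}$, and add $u_1,v_r$ to all bags.

The basic and forward arcs of any copy form a path from its entrance to its exit. Split each demand equally among $r$ routes. Route $j$ goes backward from $u_r$ to $u_j$, follows this path through copy $j$, and goes backward from $v_j$ to $v_1$. A backward arc carries only one demand. Any other arc carries at most $1/r$ from each of at most $r$ demands. So this flow is feasible.

Now consider any copy $H$ of some $G_h$ in $G_r$. We claim that no path from its entrance to its exit uses only arcs outside $H$. This is trivial for $H=G_r$. Suppose it holds for $H$, with $h\ge1$, and order the nodes $u_1,v_1,\dots,u_r,v_r$ as written. A path can move from one of these nodes to another by an added arc, through a subcopy, or outside $H$ from $v_r$ to $u_1$. Every move that goes forward in the order joins consecutive nodes, and the move from $u_j$ to $v_j$ must pass through subcopy $j$. This proves the claim for the subcopies.

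The same list of moves has two consequences. First, a path through $H$ from entrance to exit passes through every subcopy from entrance to exit. By induction it uses every basic arc of $H$. Second, a path for the demand of $H$ must get from the nodes $u_j$ to the nodes $v_j$. So it passes through some subcopy from entrance to exit.

Given an integer flow, start at $G_r$ and repeatedly descend into a subcopy passed in this way by the demand of the current copy. We reach a basic arc used by $r$ demands. ∎

## 3. Integer multicommodity flow problem on graphs of treewidth two

We first fix some conventions, which also apply in Section 4. The flow $\mathbf x$ is given as a list of weighted simple paths. We route the integer part of each weight as it stands. What remains of a commodity is an integer no larger than its number of paths, and we divide it into unit requests.

A *request* is a probability distribution on paths with a common first node and a common last node. The load of a family of requests on an arc is the sum of their probabilities of using it. For $\alpha\ge1$ it suffices to choose one walk for each request, since walks can be shortened to paths. Requests whose ends coincide are ignored. Conditioning every request on an event of probability at least $1/T$ multiplies the loads by at most $T$.

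**Theorem 2:** Every directed graph of treewidth at most two admits $(24,6)$-rounding, and the integer flow can be found in polynomial time.

A graph of treewidth at most two is a subgraph of a 2-tree, and a 2-tree is a two-terminal series-parallel graph. So we have a binary decomposition tree whose nodes, called *parts*, have a left and a right terminal.

- A leaf is an edge carrying one arc of $D$ or none. Every arc lies in exactly one leaf.
- A series part identifies the right terminal of its first child with the left terminal of its second.
- A parallel part identifies the two left terminals and the two right terminals.

For every node $v$ we add a new leaf $e_v$ that carries no arc and is parallel to an edge at $v$.

A *traversal* of a part is a directed path in it from one terminal to the other. Its direction is rightward or leftward. A traversal of a series part consists of traversals of both children, and a traversal of a parallel part is a traversal of one child. The direction is the same in each case.

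A *step* leads from a part to its parent. It is series or parallel according to the parent, and its *sibling* is the other child of the parent.

**States.** Consider a request from $s$ to $t$ and one of its paths $P$. Let $B$ be the lowest common ancestor of $e_s$ and $e_t$, with children $B_s\supseteq e_s$ and $B_t\supseteq e_t$.

Let $H$ lie on the chain of parts from $e_s$ up to $B_s$. Then $s$ is a node of $H$, and $t$ is not an inner node of $H$. The arcs of $P$ in $H$ form an initial subpath, possibly trivial, that ends at a terminal. Indeed, the first arc of $P$ outside $H$ starts at a terminal, and a later maximal subpath in $H$ would contain both terminals. The *state* of $P$ at $H$ is left or right, according to where the initial subpath ends. We define states on the chain from $e_t$ to $B_t$ in the same way, using final subpaths.

Condition each request on its most likely pair of states at $B_s$ and $B_t$. This multiplies the loads by at most 4.

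The remaining middle subpath uses no arc of $B$, and its ends are now fixed. If they differ, they are the terminals of $B$, and we use a third chain from $B$ to the root. On this chain the state at $H$ is *open* if $P$ has an arc outside $H$, and *closed* otherwise. At a series step, an open path traverses the sibling and stays open. At a parallel step, it either avoids the sibling and stays open, or traverses the sibling and becomes closed.

Each of the three chains has the following properties.

(a) The states at its two ends are the same for all paths of the request.

(b) At a series step the state does not change. It determines whether the sibling is traversed, and in which direction.

(c) At a parallel step the sibling is traversed exactly when the state changes. The change determines the direction.

The path $P$ is the arc-disjoint union of these traversals of siblings, which we call *primary*. Conversely, choose on each chain a sequence of states that has the prescribed ends, changes only at parallel steps, and changes just once on the third chain. Any traversals of the kinds prescribed by (b) and (c) then combine into a walk from $s$ to $t$.

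**Windows.** Follow a chain upward with a current state, initially the prescribed one. Suppose that we reach a part $H$ where the current state has probability at most $1/3$. Let $H^\circ$ be the last earlier part where it had probability at least $2/3$. The steps from $H^\circ$ to $H$ form a *window*, and the other state becomes current.

Distinct windows of a chain share no step, and the final current state is the prescribed one. The third chain has exactly one window. We shall change the state once in each window and nowhere else.

Probabilities change only at parallel steps. So at a series step inside a window both states have probability above $1/3$, and at a series step outside the windows the current state has. Thus, wherever we make the changes,

(d) every traversal that we need at a series step is made by the request with probability above $1/3$.

By (c), the change required in a window has a direction. The probability of the old state falls by at least $1/3$ across the window. Hence

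(e) the probabilities of the primary traversals in this direction at the parallel steps of the window sum to at least $1/3$.

**Lines.** The two directions are treated separately from now on, so fix one of them. Let $\xi(H)$ be the total probability, over all requests, of a primary traversal of $H$.

Call a part *passable* if it has a traversal. A *fork* is a parallel part with two passable children. Join every passable part that is not a fork to its passable children. This partitions the passable parts into subtrees, which we call *lines*. A *rung* of a window is a passable sibling at one of its parallel steps.

A traversal of the top part of a line must traverse every part of that line, so rounding errors on one line can add up. The next lemma keeps their sum bounded.

**Lemma 1:** We can choose a rung for every window of the fixed direction so that each part $H$ is chosen at most $6\xi(H)+\sigma(H)$ times, where $\sigma\ge0$ has sum at most 2 on every line.

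**Proof.** Give $\lfloor6\xi(H)\rfloor$ slots to each rung $H$, and two slots to each line. A window may take a slot of one of its rungs, or a slot of a line containing one of its rungs. It suffices to verify Hall's condition.

Let $F$ be a nonempty set of windows. Suppose that they have $R$ distinct rungs, lying in $N$ lines. Let $W$ be the union of the tree paths from the bottoms of these windows to the root. Call a part *branching* if both its children lie in $W$. There are fewer than $|F|$ branching parts.

Fix a line $\Lambda$, and suppose that $q$ of the $R$ rungs lie in $\Lambda$ below its top. The parent of such a rung lies in $\Lambda$ and is not a fork. Its other child is therefore outside $\Lambda$, and it lies in $W$. None of these $q$ other children is an ancestor of another, because $\Lambda$ is connected. So they have at least $q-1$ distinct pairwise lowest common ancestors, and these are branching parts in $\Lambda$.

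Thus the number of rungs in $\Lambda$ exceeds its number of branching parts by at most two. Summing gives $R\le2N+|F|$.

By (e), the sum of $\xi$ over the $R$ rungs is at least $|F|/3$. The number of slots available to $F$ is therefore at least
$$2|F|-R+2N\ge|F|.\qquad∎$$

**Proof of Theorem 2.** Change the states at the rungs given by Lemma 1. By (d) and the lemma, the requests need at most $6\xi(H)+\sigma(H)$ traversals of each part $H$, and only of passable parts.

We construct these traversals from the root downward. Let $Y(H)$ be the number needed at $H$, including those passed down by its parent. A passable part that is not a fork passes all of them to each passable child. A fork divides them between its children.

Let $\Xi(H)$ be the total probability of the primary traversals of $H$ or of its ancestors that pass through $H$. We maintain the invariant that the top part $H$ of a line receives at most $6(\Xi(H)-\xi(H))+4$ traversals from its parent. This is trivial unless the parent is a fork.

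Inside a line, $\Xi(H)$ equals $\xi(H)$ plus the value of $\Xi$ at the parent. Since $\sigma$ has sum at most 2 on the line, the invariant gives
$$Y(H)\le6\Xi(H)+6$$
on the whole line.

At a fork $H$ with children $H_1,H_2$, put $\theta_i=\Xi(H_i)-\xi(H_i)$, so that $\theta_1+\theta_2=\Xi(H)$. We can divide the $Y(H)$ traversals so that $H_i$ receives at most $\lceil6\theta_i+3\rceil\le6\theta_i+4$. This maintains the invariant.

A leaf carrying an arc $a$ is passable in one direction only. Its value of $\Xi$ is the load of $a$ after conditioning, which is at most $4g(\mathbf x,a)$. The bound follows. The algorithm consists of passes over the tree and two bipartite matching problems. ∎

## 4. Integer multicommodity flow problem on graphs of bounded pathwidth

With more than two states, a change of state may run through many others that each have small probability. We first handle this in a periodic graph, and then reduce the general case to the periodic one.

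Let $\rho$ be a transitive relation on a set $S$ of $k$ states. The graph $L(\rho)$ has nodes $(j,u)$, where $u\in S$ and the *position* $j$ ranges over an interval of integers. For every $(u,v)\in\rho$ it has an arc from $(j,u)$ to $(j+1,v)$. These arcs form *layer* $j$.

The next lemma uses the extreme point argument of Lenstra, Shmoys and Tardos [10].

**Lemma 2:** Given requests in $L(\rho)$, we can route some of them on single paths without exceeding the total fractional load, and assign to each of the others a layer that it crosses, so that no layer is assigned more than $k^2$ times.

**Proof.** Consider all ways to redistribute each request over its own paths while keeping the total loads unchanged. Take an extreme point of this polytope, and route the requests that are concentrated on one path.

For every other request, take the difference of the incidence vectors of two paths of positive weight. These vectors are linearly independent, since otherwise we could move from the extreme point in two opposite directions. A layer has at most $k^2$ arcs. So any $q$ of these requests together cross at least $q/k^2$ layers, and Hall's theorem gives the assignment. ∎

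**Lemma 3:** $L(\rho)$ admits $(\gamma_k,\gamma_k)$-rounding with $\gamma_k=(9k^4)^k$.

**Proof.** Write $\ell$ for the load of the requests.

*Case 1: $\rho=S\times S$.* Apply Lemma 2. If a request is assigned layer $j$, return to its original distribution. Split it into a first portion ending at position $j$ and a second portion starting at position $j+1$. The states at these two positions may be chosen freely, since any two states are joined by an arc. The joining arcs add at most $k^2$ to any load.

We route the nontrivial first portions from left to right. Let $\ell'$ be their load, and let $n_j$ of them cross layer $j$. Round $\ell'$ up or down on each arc of this layer, keeping the sum $n_j$. Regard the result as $n_j$ copies of arcs. Give one copy to each portion, with as many portions as possible receiving a copy that starts at their current node. Each portion moves to the head of its copy, whether or not the tail matches.

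At most $k^2$ first portions end at position $j$. Let $\varepsilon(u)$ be their total probability of ending at $(j,u)$. By flow conservation for $\ell'$, the number of portions that must leave $(j,u)$ exceeds the number of copies starting there by at most $\varepsilon(u)+2k$. The term $2k$ covers the rounding of the incoming and outgoing arcs. Hence at most $3k^2$ portions have a mismatched tail in any layer, and the load is at most $\ell'+1+3k^2$.

The second portions are routed symmetrically from right to left. The total load is at most $2\ell+7k^2+2\le\gamma_k(\ell+1)$.

*Case 2: $\rho\ne S\times S$.* We use induction on $k$. For $k=1$ there are no arcs. For $k\ge2$, transitivity implies that the digraph $(S,\rho)$ is not strongly connected. So $S$ splits into nonempty sets $S^-$ and $S^+$ with no pair of $\rho$ leading from $S^+$ to $S^-$. A request with both ends in one set stays in that set.

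Every path of any other request passes from $S^-$ to $S^+$ exactly once, in some layer $\tau$. Condition the request on the most likely pair of states used for this passage, at a cost of a factor $k^2$. By transitivity, $(u,v)\in\rho$ whenever $u\in S^-$ and $v\in S^+$ occur on paths of the conditioned request, even on different paths.

Let $j_1$ be the least $j$ with $\Pr(\tau\le j)\ge1/3$. Let $j_2$ be the greatest $j$ with $\Pr(\tau\ge j)\ge1/3$. Then $\Pr(j_1\le\tau\le j_2)>1/3$. Fixing also the states at positions $j_1$ and $j_2+1$ gives an event $E$ of probability at least $1/(3k^2)$. The subpath between these positions, conditioned on $E$, is a request. Apply Lemma 2 to all the requests obtained in this way. There are two outcomes.

- The subpath is routed. It then remains to route the initial and final subpaths, conditioned on $E$. These are requests within $S^-$ and $S^+$.
- A layer $j\in[j_1,j_2]$ is assigned. We then drop the conditioning on $E$. Some state $u\in S^-$ has probability at least $1/(3k)$ at position $j$, and so does some $v\in S^+$ at position $j+1$. We use the arc from $(j,u)$ to $(j+1,v)$. It remains to route the initial subpath conditioned on visiting $(j,u)$, and the final subpath conditioned on visiting $(j+1,v)$.

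The arcs chosen so far have load at most $3k^4\ell+k^2$. The remaining requests have load at most $3k^4\ell$, and they lie in the two disjoint graphs defined by $S^-$ and $S^+$. By induction, the total load is at most
$$3k^4\ell+k^2+\gamma_{k-1}(3k^4\ell+1)\le\gamma_k(\ell+1).\qquad∎$$

To find periodic structure in a path decomposition we use the following theorem. Bojańczyk and Pilipczuk [4] applied it to path decompositions for a different purpose.

**Lemma 4:** (Simon [15]) Let $M$ be a finite semigroup. Every nonempty word over $M$ has an ordered tree of height $O(|M|)$ whose leaves are its letters and which has the following property. Every inner node either has two children, or has at least three children whose subwords all have the same product $e$, with $e^2=e$.

**Theorem 3:** Every directed graph of pathwidth at most $p$ admits $(C_p,C_p)$-rounding with $C_p=2^{O(p^2)}$. For fixed $p$, the integer flow can be found in polynomial time.

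**Proof.** Let $k=p+1$ and $\gamma=\gamma_k$.

*Step 1: Columns.* Take a path decomposition with bags $B_1,\dots,B_N$. Make disjoint columns $V_0,\dots,V_N$, each with $k$ nodes numbered $1,\dots,k$. For $j\ge1$, column $V_j$ contains a copy of each node of $B_j$. All other nodes are isolated. Join consecutive copies of a node by two opposite arcs, and place each arc of $D$ in one column containing both its ends.

Paths of $D$ lift to paths between fixed copies of their ends. Walks in the new graph project to walks with the same original arcs. So it suffices to round in the new graph.

*Slice* $j$ consists of the arcs inside $V_j$ and those between $V_{j-1}$ and $V_j$. For an interval $I$ of slices, let $D_I$ be the graph formed by these slices and their columns. Its *type* is its reachability relation on the $2k$ numbered nodes of its first and last columns.

When consecutive graphs are glued, their types determine reachability among all their boundary nodes. So the types generate a semigroup under gluing, with at most $2^{4k^2}$ elements. Lemma 4 gives a tree of intervals with $h=2^{O(k^2)}$ levels.

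*Step 2: The ends of the paths.* For an interval $I$ of the tree, let $I_1,\dots,I_m$ be its children and $Q_0,\dots,Q_m$ the columns that delimit them. For a leaf put $m=1$.

Assign each path to the lowest $I$ such that $D_I$ contains all its arcs. If $m\ge2$, the path meets some $Q_j$ with $0<j<m$.

- The path is *outer* if it meets $Q_0\cup Q_1\cup Q_{m-1}\cup Q_m$. Its *signature* consists of $I$ and its first node in these four columns.
- Otherwise it is *inner*. Then $m\ge4$, and the path lies strictly between $Q_1$ and $Q_{m-1}$. Its signature consists of $I$ and its first and last nodes in $\bigcup_jQ_j$.

The source of a request lies in at most two graphs $D_I$ on each level. For a given $I$, the request has at most $4k$ outer and $4k^2$ inner signatures. Condition it on its most likely signature, at a cost of a factor $T=16hk^2$.

Cut all paths at the nodes of their signatures. Group the initial subpaths by $I$ and their last node, and the final subpaths by $I$ and their first node. Each group has a common sink or a common source. By the integrality of single-commodity flows, it can be routed within the ceilings of its own loads.

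A group of outer paths stays in $D_I$. A group of inner paths stays in the two children next to its common node. So at most $12hk$ groups use any arc, and this step adds at most $12hk$ to any load.

*Step 3: The middle subpaths.* Fix $I$ with $m\ge4$. All its children have the same type $e$, and $e^2=e$. Let $1\le j\le m-2$. Cutting $D_I$ at $Q_j$ and $Q_{j+1}$ gives three graphs of type $e$. Therefore reachability among the numbered nodes of $Q_j\cup Q_{j+1}$ does not depend on $j$. Moreover, if $D_I$ has a path from one of these nodes to another, then so does the union of the three children $I_j,I_{j+1},I_{j+2}$. Call such a path *short*.

Put $(u,v)\in\rho$ if $D_I$ has a path from node $u$ of $Q_j$ to node $v$ of $Q_{j+1}$. This relation is transitive. Indeed, if $(u,v),(v,w)\in\rho$, there is a path from $u$ in $Q_1$ to $w$ in $Q_3$. Cutting at $Q_1$ and $Q_3$ also gives three graphs of type $e$, so $(u,w)\in\rho$.

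Consider a middle subpath from $Q_a$ to $Q_b$ with $a<b$. Mark its two ends and its first node in each $Q_j$ with $a<j<b$. The marked nodes form a path in $L(\rho)$. Apply Lemma 3 to the resulting requests. Treat the case $a>b$ symmetrically. If $a=b$, mark only the ends.

Let $q(u,v)$ be the total probability of the subpaths from $u$ to $v$ between consecutive marks. It remains to route at most $\gamma q(u,v)+\gamma$ paths for each ordered pair $u,v$ in equal or consecutive columns $Q_j$. Paths are needed only if $v$ is reachable from $u$.

*Step 4: Routing between nearby columns.* Multiply the weights of the subpaths between marks by $\gamma$, and call them *initial pieces*. They may run far from their ends, so we also use three other sorts of pieces.

- A *right piece at $Q_j$* has both ends in $Q_j$ and uses only children to the right of $Q_j$.
- A *left piece at $Q_j$* is defined symmetrically.
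- A *block piece* lies in one child and has its ends in the two columns delimiting that child.

The *kind* of a piece records its sort, its two ends and, for a block piece, its child.

For each initial kind fix $j$ so that its ends lie in $Q_j\cup Q_{j+1}$. Cut its pieces at all their nodes in these two columns. This gives block pieces, left pieces at $Q_j$ and right pieces at $Q_{j+1}$.

Next, for increasing $j$, cut the right pieces at $Q_j$ in the same way. This gives block pieces and right pieces at $Q_{j+1}$. Treat the left pieces symmetrically. In the end only block pieces remain, and their load equals that of the initial pieces. Let $w(\kappa)$ be the total weight of all pieces of kind $\kappa$ that occur in this process.

We now supply integer paths, taking the kinds in the same order. An initial kind needs at most $w(\kappa)+\gamma$ paths. We maintain that every other kind needs at most $w(\kappa)$.

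Let $\kappa$ be a kind that is cut. Its pieces define a flow of value $w(\kappa)$ in a network on two columns, whose arcs are at most $6k^2$ later kinds. Decompose this flow into at most $6k^2$ paths and cycles. Discard the cycles and round the path weights down. This gives at least $w(\kappa)-6k^2$ unit paths.

Use as many of these as are needed, and order one path of each kind that occurs on them. No kind is ordered in excess of the weight that it received from $\kappa$. Serve the remaining need, at most $6k^2+\gamma$, by short paths.

Finally, route each block kind as an integer single-commodity flow in its child, within the ceilings of its loads.

An arc is used by $O(k^2)$ block kinds and by the short paths of $O(k^2)$ kinds. So its load is at most $\gamma$ times the load of the middle subpaths of $I$, plus $O(k^2(k^2+\gamma))$.

Every arc lies in at most $h$ graphs $D_I$. Altogether,
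$$g(\mathbf y,a)\le\gamma T\,g(\mathbf x,a)+O\bigl(hk^2(k^2+\gamma)\bigr),$$
and both constants are $2^{O(p^2)}$.

For fixed $p$, a path decomposition can be found in polynomial time [2]. The tree of Lemma 4 can be found by dynamic programming over intervals. The other steps solve linear programs, matching problems and flow problems of polynomial size. ∎

## 5. Algorithms for the minimum congestion and unsplittable flow problems

Given an instance, we compute a fractional flow of least congestion $\lambda\ge1$ by linear programming. An $(\alpha,\beta)$-rounding of it has loads at most $\alpha\lambda c(a)+\beta\le(\alpha+\beta)\lambda c(a)$. This gives the following result.

**Corollary 1:** The least congestion of an integer multicommodity flow can be approximated in polynomial time within a factor of 30 on directed graphs of treewidth at most two, and within a factor of $2^{O(p^2)}$ on directed graphs of fixed pathwidth $p$.

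A flow is *unsplittable* if each commodity uses a single path. The usual grouping of demands by powers of two extends our theorems to such flows.

**Corollary 2:** Let $\mathbf x$ be a flow for positive rational demands with maximum $d_{\max}$. On a directed graph of treewidth at most two, we can find in polynomial time an unsplittable flow with loads at most $48g(\mathbf x,a)+12d_{\max}$. For fixed pathwidth $p$, the same holds with the bound $2C_p\,(g(\mathbf x,a)+d_{\max})$.

**Proof.** Round each demand up to the nearest number of the form $2^{-j}d_{\max}$ and scale its flow accordingly. This at most doubles the loads. For each $j$, apply $(\alpha,\beta)$-rounding to the commodities of size $2^{-j}d_{\max}$, taking this size as the unit. The additive terms sum to at most $2\beta d_{\max}$. Then send the original demands along the chosen paths. ∎

Three questions remain open. The best constant in Theorem 3 grows at least linearly in $p$ by Theorem 1, and we do not know whether it is polynomial. We do not know whether the factor $\alpha$ in Theorems 2 and 3 can be reduced to one with $\beta$ still independent of $n$. Finally, Theorem 1 rules out constant rounding of fractional flows at treewidth three, but it does not rule out a constant approximation by other methods.
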